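# Learning the Serially Unoverwhelmed Set: A Short Proof for Robust Learners, and Two Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Friedman and Shenker (1998) says that "reasonable" learners playing a finite game asynchronously converge to the serially unoverwhelmed set. We show that this claim, in the sense in which they argue and apply it, is false, even in a 2×2 game. We then replace reasonableness by a one-player condition called robustness, and prove convergence by one induction and Markov's inequality. Their restriction on the players' relative speeds is not needed. We verify robustness for their stage learners, but not for their learning automata.

## 1 Introduction

Programs that share a network must adapt with little information. Each sees only its own actions and payoffs, and some revise their actions far more often than others. Friedman and Shenker (1998), henceforth FS, proposed a solution concept for this setting. One action *overwhelms* another if its worst payoff exceeds the other's best payoff, and repeated deletion of overwhelmed actions leaves a set $O^\infty$. Their main result, Theorem 6, is that responsive and monotonic ("reasonable") learners end up playing in $O^\infty$ with high probability.

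We ask whether this theorem has a simpler proof. At full strength it has none, because its hypotheses do not imply its intended conclusion. What we prove is therefore a corrected theorem, with a different hypothesis on the learners.

First, in Section 2, we define *robust* learners. Such a learner avoids an action whenever some other action has recently been better with high probability. We check directly that the stage learners of FS are robust.

Second, in Section 3.2, we prove convergence for robust learners. The idea is to prove slightly more, by allowing players to be frozen at actions that have not yet been deleted. The induction hypothesis then bounds the payoff of such an action, however rarely it is tried and however quickly the others react to it.

Third, in Sections 3.3 and 3.4, we show why the hypothesis must change. The argument of FS has two separate gaps, and each leads to a counterexample.

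We use no result of FS. Our only tools are the inequalities of Markov and Azuma–Hoeffding.

## 2 Learning with Limited Information

### 2.1 Model

There are finitely many players, and player $i$ has a finite action set $A_i$. At time $u\ge0$ the action profile is $a(u)\in A=\prod_iA_i$, and player $i$ receives the payoff flow $G_i(a(u),u)\in[0,1]$. The game is *stable after time $t\ge 0$* if $G_i(a,u)=G_i(a)$ for all $u\ge t$.

Player $i$ has deterministic decision times $0=t_i^0<t_i^1<\cdots$ tending to infinity. She holds one action throughout her $n$th *epoch* $[t_i^n,t_i^{n+1})$. At its end she observes the payoff
$$\int G_i(a(u),u)\,\beta_i^n(du),$$
where $\beta_i^n$ is a fixed probability measure on the epoch.¹

For a single player, let $X_n$ and $\Gamma_n$ be her action and payoff in epoch $n$, and let $h_n$ list her earlier actions and payoffs. A *learner* maps each history $h_n$ to a distribution $L(\cdot\mid h_n)$, from which $X_n$ is drawn with fresh randomness.² An *environment* assigns to each $n$, $h_n$ and action $x$ a payoff distribution on $[0,1]$. We write $\mu_n(x)$ for its mean, which is a function of $h_n$ and hence random.

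¹ The observation may also carry fresh mean-zero noise, provided it stays in $[0,1]$. The convergence proof uses only its conditional mean.

² A rule that remembers private coin tosses, for instance to break ties, is identified with the conditional law of its next action given $h_n$. This does not change the law of play.

### 2.2 Reasonable and Robust Learning Algorithms

We begin with the conditions of FS.

**Definition 1** *A learner is $(\epsilon,\delta,N,\omega)$-reasonable if it has the following two properties.*

- *Responsiveness. Let $m\ge N$. Suppose an environment has an action $x$ with $\mu_n(x)\ge\mu_n(y)+\delta$ for all $y\ne x$, all $n\in[m-N,m]$ and all histories. Then $L(x\mid h_m)>1-\epsilon$ with probability greater than $1-\omega$.*
- *Monotonicity. Suppose the actions in a history are kept fixed, the payoffs earned by $x$ are weakly raised, and all other payoffs are weakly lowered. Then the probability of choosing $x$ does not fall.*

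Responsiveness applies only when one action beats *every* rival after *every* history. Our condition compares two actions at a time, and tolerates unlikely histories at which the comparison fails.

**Definition 2 (Robustness)** *A learner is $(\epsilon,\delta,N,\kappa)$-robust if, in every environment, for all $m\ge N$ and all distinct actions $x,y$,*
$$\Pr[X_m=y]\ \le\ \epsilon+\kappa\max_{m-N\le n<m}\Pr[\mu_n(x)<\mu_n(y)+\delta].$$

The condition is preserved when any parameter is increased, so a group of robust learners may be given common parameters. It is useful when $\epsilon$ can be made small with $\delta$ and $\kappa$ fixed, as in the following examples.

### 2.3 Examples

Consider a player with $d\ge2$ actions. For $0<\eta\le1/4$ put
$$M=\lceil\eta^{-3}\rceil,\qquad \rho=\eta^{1/4},\qquad \xi=4d\exp\Big(-\frac1{18d^2\sqrt\eta}\Big).$$
As $\eta\to0$, the number $\xi$ vanishes faster than every power of $\eta$.

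A *stage scheme* groups the epochs into stages of length $M$ and picks a *favorite* action at the start of each stage. Independently in each epoch of the stage, it plays the favorite with probability $1-\eta$ and each other action with probability $\eta/(d-1)$. The *score* of an action in a stage is the average payoff it earned there, or $0$ if it was not played.

A *stage learner* is a stage scheme whose favorite scored within $\rho$ of the highest score in the preceding stage. This covers both the ordinary and the prioritized stage learners of FS.

Let $\bar\mu(x)$ be the average of $\mu_n(x)$ over a stage. Call the stage *accurate* if the score of each action $x$ differs from $\bar\mu(x)$ by less than $\rho$, and the favorite is played more than $M/2$ times.

**Lemma 1** *For any stage scheme in any environment, a stage is accurate with probability at least $1-\xi$, conditionally on the past.*

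Proof: The Azuma–Hoeffding inequality (Hoeffding 1963, Azuma 1967) says that a sum of $M$ martingale differences in $[-1,1]$ has absolute value at least $rM$ with probability at most $2e^{-r^2M/2}$. Take $r=\eta\rho/(3d)$.

Suppose that in this stage action $x$ has probability $p\ge\eta/d$, is played $\nu$ times, and earns a total of $Z$. Both $\nu-pM$ and $Z-pM\bar\mu(x)$ are sums of the above kind. So, with probability at least $1-\xi$, both are less than $rM$ in absolute value for every $x$. In that case $\nu>(p-r)M\ge2\eta M/(3d)$ and $|Z-\nu\bar\mu(x)|<2rM$, which gives $|Z/\nu-\bar\mu(x)|<\rho$. For the favorite, $\nu>(1-\eta-r)M>M/2$. □

**Theorem 1** *If $6\rho\le\delta\le1$, every stage learner is $(\eta+\xi,\ \delta,\ 2M,\ 4/\delta)$-robust.*

Proof: Fix $m\ge2M$ and $x\ne y$, and let $\theta$ be the maximum in Definition 2. The stage before the one containing $m$ lies in $[m-2M,m)$. Let $F$ be the fraction of its epochs in which $\mu_n(x)<\mu_n(y)+\delta$. Then $EF\le\theta$ and $\bar\mu(x)-\bar\mu(y)\ge\delta-2F$.

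If that stage is accurate and $F\le\delta/4$, then $x$ outscores $y$ by more than $\delta/2-2\rho\ge\rho$, so $y$ is not the next favorite. By Markov's inequality, $\Pr[X_m=y]\le\eta+\xi+4\theta/\delta$. □

## 3 Groups of Learners

### 3.1 Context and Definitions

Let $S=\prod_jS_j\subseteq A$ be nonempty and let $x,y\in A_i$. We say that $x$ *overwhelms* $y$ on $S$ if the *margin*
$$\min_{b\in S_{-i}}G_i(x,b)-\max_{b\in S_{-i}}G_i(y,b)$$
is positive. Put $O^0=A$, and let $O_i^{r+1}$ consist of the actions of $i$ that are not overwhelmed on $O^r$. These sets decrease to the *serially unoverwhelmed set* $O^\infty$.

An action overwhelmed on $O^r$ is overwhelmed by a maximin action against $O^r_{-i}$, and that action belongs to $O_i^{r+1}$. Also, margins do not fall when $S$ shrinks. We may therefore make the deletions one at a time:
$$A=S^0\supset S^1\supset\cdots\supset S^K=O^\infty.$$
Here $S^{k+1}$ arises by deleting one action $y$ of one player $i$, and some $x\in S_i^k$ overwhelms $y$ on $S^k$. Fix such a chain, and let $\gamma\in(0,1]$ be the least of its $K$ margins, with $\gamma=1$ if $K=0$. Note that $K\le\sum_i(|A_i|-1)$.

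A player is *frozen at $z$ from epoch $n$* if she follows her learner before that epoch and plays $z$ from then on.

Once the rules of the other players are fixed, they form an environment for player $i$. The distribution it assigns to $(n,h_n,z)$ is the conditional law of her $n$th payoff, given $h_n$, when she is frozen at $z$ from epoch $n$. This is because her actual choice $X_n$ uses fresh randomness, and when $X_n=z$ the actual and frozen play agree until the epoch ends.

### 3.2 Convergence Results

**Theorem 2** *Suppose that the game is stable after time $t$, that no epoch is longer than $\tau$, and that every learner is $(\epsilon,\delta,N,\kappa)$-robust with $\delta\le\gamma/2$. Put $C=1+4\kappa/\gamma$. Then for every $s\ge t+K(N+1)\tau$,*
$$\Pr[a(s)\notin O^\infty]\ \le\ \epsilon\sum_{k=0}^{K-1}C^k.$$

Proof: Put $W=(N+1)\tau$, $p_0=0$ and $p_{k+1}=\epsilon+Cp_k$. A *$k$-run* is play in which each player $j$ either follows her learner throughout, or is frozen from a fixed epoch at a fixed action in $S_j^k$. Actual play is a $K$-run, so it is enough to prove that
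$$\Pr[a(s)\notin S^k]\le p_k\quad\text{in every $k$-run, for all } s\ge t+kW.\tag{1}$$

This is trivial for $k=0$. Assume it for $k$, and fix a $(k+1)$-run and a time $s\ge t+(k+1)W$. Let $i,x,y$ describe the deletion from $S^k$. A $(k+1)$-run is also a $k$-run, so by (1) we need only show that
$$\Pr[a_i(s)=y]\le\epsilon+4\kappa p_k/\gamma.\tag{2}$$
If $i$ is frozen by time $s$, the left side is zero. Otherwise we may assume that she is never frozen, since this does not affect play up to time $s$.

Let $m$ be her epoch containing $s$. By the choice of $W$, we have $m\ge N$, and each epoch $n\in[m-N,m)$ begins after $t+kW$. Fix such an $n$.

For $z\in\{x,y\}$, freeze $i$ at $z$ from epoch $n$. The result is a $k$-run with the same history $h_n$. In that run, put
$$c_z=E\big[\,\beta_i^n\{u:a(u)\notin S^k\}\ \big|\ h_n\big].$$
Integrating (1) over the epoch gives $Ec_z\le p_k$. Since payoffs lie in $[0,1]$,
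$$\mu_n(x)\ge\min_{b\in S^k_{-i}}G_i(x,b)-c_x,\qquad \mu_n(y)\le\max_{b\in S^k_{-i}}G_i(y,b)+c_y.$$
Hence $\mu_n(x)-\mu_n(y)\ge\gamma-c_x-c_y$, and Markov's inequality gives
$$\Pr[\mu_n(x)<\mu_n(y)+\delta]\le\Pr[c_x+c_y>\gamma/2]\le4p_k/\gamma.$$
Robustness now yields (2). □

FS state convergence with two levels of probability, and that form follows at once. Let $q$ be the bound in Theorem 2 and let $h(s)$ be the joint history before time $s$. By Markov's inequality, $\Pr[a(s)\in O^\infty\mid h(s)]>1-\epsilon'$ outside a set of histories of probability at most $q/\epsilon'$.

**Corollary 1** *Let stage learners with parameters $\eta_i\le(\gamma/12)^4$ play a game that is stable after time $t$, with no epoch longer than $\tau$. Then for every $s\ge t+K(2\max_iM_i+1)\tau$,*
$$\Pr[a(s)\notin O^\infty]\le K\,(1+32/\gamma^2)^{K-1}\max_i(\eta_i+\xi_i).$$

Proof: Apply Theorems 1 and 2 with $\delta=\gamma/2$ and $\kappa=8/\gamma$. □

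For a fixed game the bound is $O(\max_i\eta_i)$. This proves Corollary 1 of FS for groups of stage learners. It needs neither their polynomial relation among the $\eta_i$ nor any bound on the ratio of epoch lengths.

### 3.3 Reasonable Learners Need Not Converge

We now return to the original hypothesis. Let $\alpha$ be $N$ times the ratio of the longest epoch to the shortest.

As printed, Theorem 6 of FS asserts the existence of thresholds $(\epsilon',\delta',N',\omega')$ for the learners' parameters, with $\epsilon'$ also serving as the error in the conclusion. That wording can be met vacuously by taking $\epsilon'>1$. The intended content appears in their proof, which places no upper bound on $N$, and in their Corollary 1, where $N$ is unbounded. It includes at least the following claim.

> **(★)** In a fixed stable game, $\limsup_{s\to\infty}\Pr[a(s)\notin O^\infty]$ is arbitrarily small for all groups of $(\epsilon,\delta,N,\omega)$-reasonable learners with $\epsilon$, $\delta$ and $\alpha\omega$ sufficiently small.

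Both counterexamples use the *plain* stage learner. Its favorite is the top scorer of the preceding stage, with ties and the first stage settled by a fixed order. It is monotonic, because raising the favorite's score and lowering the other scores leaves the favorite unchanged.

Consider this game, in which Row's payoff is listed first.

| | L | R |
|---|---|---|
| **T** | 1, 1 | 0, 0 |
| **B** | 0, 1 | 1, 0 |

First L overwhelms R, and then T overwhelms B. Thus $O^\infty=\{(T,L)\}$.

**Theorem 3** *For each $\eta\in(0,1/4]$ there are epoch lengths and reasonable learners for this game such that $\Pr[a(s)\in O^\infty]\le2\eta$ at every time $s$. Their parameters satisfy $\epsilon,\delta,\alpha\omega\to0$ as $\eta\to0$. Hence (★) is false.*

Proof: Column is a plain stage learner with epochs of length $M$. Row has epochs of length $1$ and uses the following stage scheme. Her favorite is T if T strictly outscored B in each of the last $M$ stages. Otherwise, and during the first $M$ stages, it is B. This rule is monotonic for the same reason as the plain one.

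Suppose one action leads by $2\rho$, at all histories, throughout a window of $M^2+M$ epochs. The window contains the last $M$ complete stages. By Lemma 1 they are all accurate with probability at least $1-M\xi$. The leading action then scores strictly higher in each of them, and so is the favorite under either player's rule. Both learners are therefore $(2\eta,\ 2\rho,\ M^2+M,\ 2M\xi)$-reasonable, and $\alpha\omega=O(M^4\xi)\to0$.

In the game, each epoch of Column is one stage of Row. Whatever the past, Column plays R in that epoch with probability at least $\eta$. When she does, T scores $0$ and cannot strictly outscore B. So in any stage Row's favorite is T with probability at most $(1-\eta)^M\le e^{-1/\eta^2}\le\eta$. Hence Row plays T with probability at most $2\eta$. □

The example locates the first gap. FS pass from "the opponents probably play in $O^k$" to a payoff advantage at every history. But a fast player's history can reveal that a slow player is experimenting, and at such histories the advantage is reversed.

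### 3.4 Synchronous Play

The second gap does not involve asynchrony. Theorem 2 of FS states that a reasonable learner avoids any action that a fixed rival always beats by $\delta$. Its proof changes the environment and appeals to monotonicity. However, changing the environment changes the law of the action sequence, while monotonicity compares only histories with the same actions.

In the following game, Row's action 3 is overwhelmed.

| | 1 | 2 |
|---|---|---|
| **1** | 1, 0 | ½, 1 |
| **2** | ½, 1 | 1, 0 |
| **3** | 0, 0 | 0, 0 |

**Theorem 4** *For each sufficiently small $\eta$ there are reasonable learners for this game, with all epochs of length $1$, such that*
$$\limsup_{s\to\infty}\Pr[\text{Row plays 3 at time } s]\ge1/7.$$
*Their parameters satisfy $\epsilon,\delta,\alpha\omega\to0$ as $\eta\to0$.*

Proof: Take $\xi$ with $d=3$. Both players are plain stage learners, with one exception. If Row played 1 in more than half of the stage before last, and 2 in more than half of the last stage, her favorite is 3. The exception depends only on past actions, so she is still monotonic.

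Suppose an action $x$ leads all others by $2\rho$, at all histories, throughout a window of $4M$ epochs. With probability at least $1-3\xi$, the last three complete stages are accurate. Row's majority actions in the last two then lie in $\{x,3\}$. So the exception does not apply, and her favorite is $x$. For Column one accurate stage suffices. Both learners are therefore $(2\eta,2\rho,4M,4\xi)$-reasonable, and $\alpha\omega=16M\xi\to0$.

In the game, let $x_l$ and $y_l$ be the favorites of Row and Column in stage $l$. Conditionally on the joint past, each player faces a fixed mixed action during that stage. Its mean payoffs are within $\eta$ of the payoffs against the opponent's favorite. Apply Lemma 1 to these environments. Any six stages $j,\dots,j+5$ are then accurate for both players with probability at least $1-12\xi$.

Take $\rho+\eta\le1/4$. Suppose the six stages are accurate and none of $x_j,\dots,x_{j+5}$ equals 3. Within these stages, each new favorite is the best reply to the opponent's previous one:
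$$x_{l+1}=y_l,\qquad y_{l+1}=3-x_l.$$
So $(x_j,x_{j+2},x_{j+4})$ is $(1,2,1)$ or $(2,1,2)$. In either case a 1 is directly followed by a 2 among $x_j,\dots,x_{j+4}$. The next favorite is then 3, a contradiction.

Thus in one of any six consecutive stages, Row plays 3 with probability at least $(1-\eta)(1-12\xi)/6$. This exceeds $1/7$ for small $\eta$. □

Here action 1 beats action 3 by at least $1/2$ after every history. The example therefore refutes Theorem 2 of FS. It also refutes their Theorem 7 on synchronous play, read in the same way as (★). This is why pairwise comparisons are part of Definition 2 and must be checked for each algorithm.

## 4 Related Work

The model, the stage learners and the convergence claim come from FS, who built on their study of learning automata (Friedman and Shenker 1995). Induction along the deletion order is the method of FS and, before them, of Milgrom and Roberts (1990). The argument of FS also uses an auxiliary environment, a monotonicity comparison, two levels of probability, and a union bound over epochs, which introduces $\alpha$. The proof of Theorem 2 needs none of these. Its one extra device is freezing.

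The closest hypothesis to robustness that we know is the *domination-avoiding* property of Nisan and Zerah (2026). It too compares actions in pairs and tolerates a small share of exceptional rounds. They prove time-average elimination of iteratively dominated actions in synchronous play. Theorem 2 instead bounds the error at each sufficiently late time, and allows opponents to react to an action while it is being evaluated.

Lemma 1 is a standard concentration estimate. Versions of it appear in FS and in Kash, Friedman and Halpern (2009), who study stage learners in large anonymous games.

It is known that rare deviations can be amplified. Friedman, Shor, Shenker and Sopher (2004) report "experimentation cascades" in the laboratory. Ferraioli and Penna (2012) show that very small mistake probabilities can prevent best-response dynamics from converging in games solvable by iterated elimination. Theorem 3 exploits a similar effect within the axioms of FS. We know of no earlier counterexample to (★).

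## 5 Open Questions

Robustness is sufficient for convergence, but we have not shown it to be necessary, and it would be useful to know the weakest one-player condition that suffices. We have also not determined whether groups containing the responsive learning automata of FS converge. In view of Theorems 3 and 4, that part of their Corollary 1 needs an argument that uses more than reasonableness. Finally, the constant in our Corollary 1 is exponential in $K$, and we do not know whether this is unavoidable for stage learners.
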